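# NONCONVERGENCE OF THE NONPARAMETRIC MAXIMUM LIKELIHOOD ESTIMATOR FOR NORMAL LOCATION MIXTURES UNDER A WRONG MODEL

Claude

*Autonomous unpublished manuscript*

For normal location mixtures on the line with unit variance, the maximum likelihood estimator of the mixing distribution is unique for every sample. We construct a discrete sampling distribution, with a finite exponential moment, under which this estimator diverges almost surely. Its limit points include two mutually singular probability measures. As a consequence, changing one observation can move the estimator by a fixed amount, however large the sample.

Hence the uniqueness condition in the large deviation theorem of Pfanzagl (1990) cannot be omitted, even in this model. The tail condition $\int e^{cx^2}P(dx)<\infty$ can replace it if $c>1/2$, but not if $c>0$ is sufficiently small.

*Key words and phrases.* Mixing distribution, misspecification, large deviations, total positivity, Gaussian quadrature.

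## 1. The results.

Let $\varphi$ be the standard normal density and $\mathscr G$ the set of sub-probability measures on $\mathbb R$, with a metric $d$ for the vague topology. For a probability measure $P$ with finite second moment, let $\mathscr M(P)$ be the set of maximizers of
$$\Gamma\to P(\log \Gamma*\varphi),\qquad \Gamma\in\mathscr G .$$
This set is nonempty, convex and compact, and consists of probability measures. If $P$ is the empirical measure of $\mathbf x\in\mathbb R^n$, it has exactly one element $\Gamma^{(n)}(\mathbf x)$, the maximum likelihood estimator [Lindsay and Roeder (1993)].

The theorem of Pfanzagl (1990) does not require $P$ to be a normal mixture. It requires that

(1.1) $\mathscr M(P)$ consists of a single element $\Gamma_0$.

It then provides, for every neighborhood $V$ of $\Gamma_0$, constants $a>0$ and $\delta\in(0,1)$ with
$$P^n\{\Gamma^{(n)}\notin V\}\le a\delta^n,\qquad n\in\mathbb N. \tag{1.2}$$

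Condition (1.1) holds if the support of $P$ is finite. By analyticity, it also holds if the support has an accumulation point. One might therefore hope to omit it. Even where it fails, the estimator might single out one maximizer and converge to it. The first theorem shows that it can instead return to every maximizer.

**THEOREM 1.** *There is a discrete probability measure $P_0$ on $(0,\infty)$, with $\int e^{cx}P_0(dx)<\infty$ for some $c>0$, such that $\mathscr M(P_0)$ contains two mutually singular measures and*
$$\liminf_{n\to\infty}P_0^n\{\Gamma^{(n)}\in V\}>0\quad\text{for every open }V\text{ which meets }\mathscr M(P_0). \tag{1.3}$$
*With probability one, the set of limit points of $\Gamma^{(n)}$, $n\in\mathbb N$, equals $\mathscr M(P_0)$.*

**COROLLARY.** *There is $c>0$ such that for every sufficiently large $n$ there are $\mathbf x,\mathbf y\in\mathbb R^n$ which differ in one coordinate only and fulfill $d(\Gamma^{(n)}(\mathbf x),\Gamma^{(n)}(\mathbf y))\ge c$.*

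The second theorem identifies the order of the tails at which (1.1) becomes superfluous.

**THEOREM 2.** (i) *Let $c>1/2$ and $C<\infty$. Every $P$ with $\int e^{cx^2}P(dx)\le C$ has a unique maximizer $\Gamma_P$. For every $\varepsilon>0$ there is $\delta\in(0,1)$ such that, for all these $P$ and all $n$,*
$$P^n\{d(\Gamma^{(n)},\Gamma_P)\ge\varepsilon\}\le2\delta^n .$$

(ii) *There are $c>0$ and $P_1$ with $\int e^{cx^2}P_1(dx)<\infty$ such that $\mathscr M(P_1)$ contains two mutually singular measures and*
$$n^{-1}\log P_1^n\{\Gamma^{(n)}\in V\}\to0\quad\text{for every open }V\text{ which meets }\mathscr M(P_1).$$
*Hence there is no $\Gamma_0$ for which (1.2) holds under $P_1$ for all neighborhoods $V$.*

REMARK 1. Theorem 1 also limits what can be said when (1.1) holds. Fix $\Gamma_0\in\mathscr M(P_0)$ and a closed neighborhood $V$ of $\Gamma_0$ which does not contain $\mathscr M(P_0)$. For $0<\varepsilon<1$ let
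$$P(dx)=(1-\varepsilon)P_0(dx)+\varepsilon\,\Gamma_0*\varphi(x)\,dx .$$
Then $\mathscr M(P)=\{\Gamma_0\}$. Since $P^n\ge(1-\varepsilon)^nP_0^n$, relation (1.3) forces $\delta\ge1-\varepsilon$ in (1.2). Thus $\delta$ cannot be chosen as a function of $\Gamma_0$ and $V$ alone.

REMARK 2. Patilea (2001) studies maximum likelihood in misspecified convex models by means of divergences between fitted densities. In our examples all maximizers have the same density on the support of the observations, and it is the mixing distribution that is unstable.

Soloff, Guntuboyina and Sen (2021) give a sample in the plane for which the estimator is not unique. Wang (2026) shows that such samples form a null set. On the line, Polyanskiy and Sellke (2025) prove that the estimator is locally smooth at generic samples of restricted range. By the corollary, this smoothness does not extend to a stability bound which is uniform over all samples.

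REMARK 3. The examples come from an infinite Gaussian quadrature rule whose nodes have an oscillating density. For a suitable asymmetric oscillation, the inverse of the associated Gaussian matrix grows exponentially on one side of its diagonal. The few largest observations then govern the weights of the first atoms of $\Gamma^{(n)}$.

The quadrature and sign-counting arguments are classical [Karlin and Studden (1966), Karlin (1968)]. For the monotonicity of inverses of finite sections, compare de Boor, Jia and Pinkus (1982). For Gaussian translates on a lattice, Baranov, Belov and Gröchenig (2021) show that invertibility at the critical density is decided by an average displacement. The transformation in Lemma 3 solves the complex Burgers equation, which Matytsin (1994) used for large Gaussian determinants.

REMARK 4. We do not determine the best constant $c$ in Theorem 2. Nor do we decide whether the almost sure divergence of Theorem 1 can occur with sub-Gaussian tails.

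## 2. Proofs.

The letters $c,C$ denote positive constants which may change from line to line. We write $\asymp$ for equality up to such constants.

We use the gradient criterion [Lindsay (1983); Pfanzagl (1990), Lemma]. A measure $\Gamma\ne0$ in $\mathscr G$ belongs to $\mathscr M(P)$ if and only if
$$A*\varphi\le1,\qquad\text{where }A(dx)=P(dx)/\Gamma*\varphi(x). \tag{2.1}$$
By strict concavity of the logarithm, all maximizers have the same density on the support of $P$. Hence they have the same $A$, and they are carried by $\{A*\varphi=1\}$. Moreover:

(2.2) If $P_m\to P$ weakly, $\Gamma_m\in\mathscr M(P_m)$ and $\Gamma_m\to\Gamma$ vaguely, then $\Gamma\in\mathscr M(P)$.

To see this, pass to the limit in $P_m(\varphi(\cdot-\eta)/(\Gamma_m*\varphi+\varepsilon))\le1$, where the integrands converge uniformly. Then let $\varepsilon\downarrow0$.

Zeros are always real and counted with multiplicity. All measures have uniformly bounded variation on intervals of length one.

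**LEMMA 1.** (i) *If a signed measure $\lambda\neq0$ is carried by $m$ points, then $\lambda*\varphi$ has at most $m-1$ zeros. If it has $m-1$, the masses are nonzero and alternate in sign. For increasing $x_i$ and $\eta_j$, all minors of $(\varphi(x_i-\eta_j))$ are positive.*

(ii) *If $A$ consists of $m$ atoms and $\lambda\ne A$ is a positive measure, then $(\lambda-A)*\varphi$ has at most $2m$ zeros. If it has $2m$, then $\lambda$ charges each of the $m+1$ open intervals determined by the atoms.*

PROOF. Part (i) is Descartes' rule for exponential sums, together with the strict total positivity of the normal kernel [Karlin (1968)].

For (ii), we may assume by (i) that $\lambda$ is not carried by the atoms $x_i$ of $A$. Let $\Pi(x)=\prod(x-x_i)^2$. Applying $\Pi(d/dy)$ to $e^{y^2/2}(\lambda-A)*\varphi(y)$ gives $\int\Pi(x)e^{xy}\varphi(x)\lambda(dx)$, which has no zeros. By Rolle's theorem, $(\lambda-A)*\varphi$ has at most $\deg\Pi$ zeros. If $\lambda$ does not charge one of the intervals, we may cancel from $\Pi$ one linear factor for each finite endpoint of that interval. □

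Given $x_1<\dots<x_m$ and $\eta_1<\dots<\eta_m$, define $B_{ij}$ by requiring that
$$F_i=\sum_j(-1)^{i+j}B_{ij}\,\varphi(\cdot-\eta_j)$$
equal 1 at $x_i$ and 0 at the other $x_l$. By Cramer's rule, $B_{ij}>0$. We call a pair of sequences *regular*, with constant $h>0$, if consecutive terms of each differ by at least $h$, and $|x_i-\eta_j|\le1/h$ whenever $|i-j|\le1$.

**LEMMA 2.** (i) *$B_{ij}$ increases if another $x_l$ is moved toward $x_i$, or another $\eta_l$ toward $\eta_j$, the order being preserved. It also increases if a point is appended to each sequence at the same end.*

(ii) *For a regular pair put $w_j=1/B_{j1}$. With constants depending only on $h$,*
$$w_{j+1}\asymp w_j,\qquad B_{ij}\asymp w_j/w_i\ \ (j\le i),\qquad B_{ij}\le Cw_j/w_i\ \ (\text{all }i,j). \tag{2.3}$$

PROOF. (i) Let $\tilde F_i$ be the function obtained after moving $x_l$. Then $\tilde F_i=F_i+\tilde F_i(x_l)F_l$. Between $x_i$ and the old point $x_l$, the function $\tilde F_i$ has exactly $|l-i|$ zeros, all simple. Hence $\tilde B_{ij}=B_{ij}+|\tilde F_i(x_l)|B_{lj}$. Transposition gives the statement for $\eta_l$.

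If points are appended, $\tilde F_i-F_i$ has $m$ zeros and $m+1$ coefficients. These alternate, and the new coefficient is that of $\tilde F_i$. This proves the last statement.

(ii) Move the points to $x_i+h(l-i)$ and $\eta_j+h(l-j)$, $l=1,\dots,m$. With $b=x_i-\eta_j-h(i-j)$, the matrix now has the entries
$$e^{-b^2/2-bh(l-l')}\varphi(h(l-l')).$$
The Toeplitz matrix $(\varphi(h(l-l')))$ has the positive symbol $h^{-1}\sum_k\exp(-(\omega+2\pi k)^2/2h^2)$. Its inverse is therefore bounded independently of $m$. By (i),
$$B_{ij}\le Ce^{b^2/2+bh(i-j)}\le Ce^{(x_i-\eta_j)^2/2}. \tag{2.4}$$
This bound uses only the separation of the points. Together with a comparison with sections of size one and two, it gives $B_{jj}\asymp1$ and $B_{j+1,j}\asymp1$.

For $j<l<i$, Jacobi's identity for the minors of an inverse gives
$$B_{il}B_{lj}-B_{ll}B_{ij}=B_{ij}B^* .$$
Here $B^*>0$ is the coefficient belonging to $(x_l,\eta_l)$ after deletion of $x_i$ and $\eta_j$. By (2.4), $B^*\le C$. Thus $B_{il}B_{lj}\asymp B_{ij}$ for $j\le l\le i$. Taking $j=1$ proves the second relation in (2.3), and the first follows.

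Jacobi's identity also gives $B_{ij}B_{ji}\le B_{ii}B_{jj}\le C$, which proves the third. □

Next we introduce the transformation that describes the effect of Gaussian smoothing on a rapidly oscillating function. Let $g$ be holomorphic with $|g-1|\le1/4$, and let $|\tau|<1/10$. If the unit disc about $u$ lies in the domain of $g$, then $z\to u+i\tau g(z)$ is a contraction of $|z-u|\le1/2$. With $z$ its fixed point, put
$$E_\tau g(u)=\int_u^zg(s)\,ds+\frac{i(z-u)^2}{2\tau}.$$
The last term equals $-(z-u)g(z)/2$. Hence $E_\tau g$ is bounded, holomorphic in $(u,\tau)$, and Lipschitz in $g$ for the sup-norm.

Since $z$ is a critical point of the defining expression,
$$g(u)+(E_\tau g)'(u)=g(z),\qquad \partial_\tau E_\tau g(u)=ig(z)^2/2.$$
Lagrange's inversion formula, applied to $g(z)^2$, yields
$$E_\tau g=\sum_{k\ge1}\frac{(i\tau)^k}{(k+1)!}\,(g^{k+1})^{(k-1)}. \tag{2.5}$$
On the real axis, $\tilde g=g+(E_{-\tau}g)'$ fulfills
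$$E_\tau\tilde g=-E_{-\tau}g. \tag{2.6}$$
Indeed, let $u=z+i\tau g(z)$. Then $z$ is the fixed point for $(g,-\tau,u)$, so $\tilde g(u)=g(z)$. Hence $u$ is the fixed point for $(\tilde g,\tau,z)$, and the two quadratic terms cancel.

For functions on a domain symmetric about $\mathbb R$, we form Re and Im on $\mathbb R$ and continue them holomorphically. The mean over a period is denoted by $\langle\cdot\rangle$. Let
$$f(u)=\big(1+\varepsilon_0(2\sin u-\sin2u)\big)^{1/2},$$
with $\varepsilon_0>0$ fixed so small that $|f-1|\le1/20$ for $|\mathrm{Im}\,u|<5$.

**LEMMA 3.** *Let $t>0$ be sufficiently small and $r=f+(\mathrm{Re}\,E_{2t}f)'$. There is a $2\pi$-periodic function $v$, real on $\mathbb R$, holomorphic and $O(t)$ on $|\mathrm{Im}\,u|<3$, such that*
$$\langle v\rangle>0\qquad\text{and}\qquad \mathrm{Re}\,E_{2t}f+\mathrm{Re}\,E_t(r+iv)>0\ \text{ on }\mathbb R .$$

PROOF. (i) We determine $g=f+i(tU_1+t^3U_3+t^5U_5)$, with $U_k$ real on $\mathbb R$, such that
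$$\mathrm{Re}\,E_{-t}g=\mathrm{Re}\,E_{2t}f+O(t^7). \tag{2.7}$$
By (2.5) only even powers of $t$ occur. Comparing $t^2,t^4,t^6$ gives
$$fU_1=-\tfrac12(f^3)',\qquad fU_3=-\tfrac12(fU_1^2)'+\tfrac16(f^3U_1)''+\tfrac18(f^5)''',$$
and $fU_5=(Y'-fU_1U_3)'$, where
$$Y=\tfrac16(f^3U_3-fU_1^3)+\tfrac1{12}(f^3U_1^2)'-\tfrac1{120}(f^5U_1)''-\tfrac1{80}(f^7)'''.$$
Put $q=ff'=\varepsilon_0(\cos u-\cos2u)$. Using $(f^k)'=kf^{k-2}q$, we find successively
$$U_1=-\tfrac32q,\qquad U_3=\tfrac38(f^2q''+3qq'),\qquad Y=-\tfrac1{80}f^5q''-\tfrac9{16}f^3qq',$$
$$fU_5=-(f^3Z)',\qquad Z=\tfrac1{16}qq''+\tfrac1{80}f^2q'''+\tfrac9{16}q'^2 .$$
Integration by parts gives $\langle U_1\rangle=\langle U_3\rangle=0$ and $\langle U_5\rangle=-\langle qZ\rangle$. With $J=\langle qq'^2\rangle=-\frac34\varepsilon_0^3$, it also gives $\langle q^2q''\rangle=-2J$ and $\langle f^2qq'''\rangle=5J$. Therefore
$$\langle U_5\rangle=-J/2=\tfrac38\varepsilon_0^3=:2\gamma>0 .$$

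(ii) Let $\tilde g=g+(E_{-t}g)'$ and $v=\mathrm{Im}\,\tilde g-\gamma t^5$. Then $\langle v\rangle=\gamma t^5$. By (2.7), $r+iv=\tilde g-i\gamma t^5+O(t^7)$.

From (2.5), the Lipschitz property and Cauchy's estimate in $\tau$,
$$E_tg_1-E_tg_2=\tfrac{it}2(g_1^2-g_2^2)+O(t^2\|g_1-g_2\|_\infty).$$
Hence $E_t(r+iv)=E_t\tilde g+\gamma t^6f+O(t^7)$. By (2.6) and (2.7), the function asserted to be positive equals $\gamma t^6f+O(t^7)$. □

For small $\beta>0$ and $1\le\ell\le\infty$ define, on $\mathrm{Re}\,x>0$,
$$u(x)=\beta^{-1}\log x+x/\ell,\qquad L(x)=1/u'(x).$$
Then $|L'|\le\beta$. On $(0,\infty)$, the function $L$ increases to $\ell$ and $L(x)\le\beta x$.

Suppose that $\Psi'(y+L\xi)=\tau Lg(\xi)$, where $L=L(y)$ and $g$ is as above. For $x$ near $y$ put
$$T\Psi(x)=\Psi(z)+\tfrac i2(z-x)^2,\qquad z=x+i\Psi'(z),$$
the root $z$ being obtained by iteration from $x$. Then $(T\Psi)'(x)=\Psi'(z)$ and
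$$T\Psi(y+L\xi)=\Psi(y+L\xi)+\tau L^2E_\tau g(\xi). \tag{2.8}$$

**LEMMA 4.** *Let $t,\beta$ be sufficiently small. Let $H,W$ be real on $(0,\infty)$ and holomorphic on every disc $|z-y|<2L(y)$, $y>0$, with*
$$|H'(z)-tL(y)|\le tL(y)/8,\qquad|W'(z)|\le tL(y)/8$$
*on that disc. Define $z_j$, $j\ge j_0$, by $H(z_j)=j\pi$, where $z_{j_0}\ge1$. There is $L_1$, depending only on $t$ and $\beta$, such that for $y\ge2z_{j_0}$ with $L(y)\ge L_1$,*
$$\sum_j\frac{\pi}{H'(z_j)}\varphi(y-z_j)=1+2\,\mathrm{Re}\big[(1+\epsilon_1)e^{iT(2H)(y)}\big],$$
$$\sum_j(-1)^j\frac{\pi e^{-W(z_j)}}{H'(z_j)}\varphi(y-z_j)=2\,\mathrm{Re}\big[(1+\epsilon_2)e^{iT(H+iW)(y)}\big],$$
*with $|\epsilon_1|,|\epsilon_2|\le1/2$.*

PROOF. Write $L=L(y)$. Let $\Psi=2H$ in the first case, where we read $W=0$, and $\Psi=H+iW$ in the second. The root $z^*=y+i\Psi'(z^*)$ fulfills $\mathrm{Im}\,z^*\ge tL/2$ and $|z^*-y|\le3tL$. Moreover,
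$$|e^{iT\Psi(y)}|=\exp(-W(y)+O(t^2L^2)). \tag{2.9}$$

Take a rectangle with horizontal sides at heights $\pm\mathrm{Im}\,z^*$. Let its vertical sides pass through real points with $H\in\pi/2+\pi\mathbb Z$, one on each side of $y$, at distances between $L/5$ and $L/4$. Since $\mathrm{Re}\,H'>0$, the only zeros of $\sin H$ in the rectangle are the $z_j$. The terms with $z_j$ inside therefore add up to
$$\frac1{2i}\oint\cot H(z)\,\varphi(y-z)\,dz\qquad\text{and}\qquad\frac1{2i}\oint\frac{e^{-W(z)}}{\sin H(z)}\varphi(y-z)\,dz,$$
respectively.

On a vertical side, $H=\pi/2+j\pi+b_1+ib_2$ with $|b_1|\le|b_2|$. There $|\sin H|^2=\cos^2b_1+\sinh^2b_2\ge1$ and $|\cot H|^2\le2$. For real $x>0$ with $|x-y|\ge L/5$ we have $|W(x)-W(y)|\le6t(x-y)^2$. The weights $\pi/H'(z_j)$ have bounded sums over unit intervals. Hence the vertical sides and the terms outside the rectangle contribute $O(\exp(-W(y)-L^2/100))$. This is negligible compared with (2.9).

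The lower side is conjugate to the upper side. On the latter, $\mathrm{Im}\,H\ge t^2L^2/4$, and
$$\cot H=-i-\frac{2ie^{2iH}}{1-e^{2iH}},\qquad\frac1{\sin H}=-\frac{2ie^{iH}}{1-e^{2iH}} .$$
The term $-i$ contributes 1, with a negligible error. What remains is twice the real part of
$$\int\frac{e^{i\Psi(z)}\varphi(y-z)}{1-e^{2iH(z)}}\,dz,$$
taken along the upper side from left to right. Since $\Psi''=O(t)$ there, the numerator at $z=z^*+s$ equals $e^{iT\Psi(y)}\varphi(s)e^{O(ts^2)}$. The integral is therefore $e^{iT\Psi(y)}(1+O(t)+o(1))$ as $L\to\infty$, uniformly in $\ell$. □

**LEMMA 5.** *There exist strictly increasing sequences $x_i>0$, $\eta_j>0$ and $s_k$, tending to infinity, a measure $A$ with masses $A_i>0$ at the $x_i$, and a signed measure $\nu$ with masses $\nu_j\ne0$ at the $\eta_j$, such that for all $j,k$,*
$$A*\varphi\le1,\qquad A*\varphi(\eta_j)=1,\qquad\nu*\varphi(s_k)=0,\qquad s_k\le x_k. \tag{2.10}$$
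*They can be chosen to have either one of the following additional properties.*

(a) *$\sum|\nu_j|e^{c\eta_j^2}<\infty$ for some $c>0$.*

(b) *The pairs $(x,\eta)$ and $(s,\eta)$ are regular, $A_i\asymp1$, $|\nu_{j+1}|\asymp|\nu_j|$, and $|\nu_j/\nu_i|\le Ce^{-c(j-i)}$ for $i\le j$. Moreover,*
$$1-A*\varphi\ge c\rho^2,\qquad\text{where }\rho(y)=\min\{1,\min_j|y-\eta_j|\}. \tag{2.11}$$

PROOF. (i) *The phases.* Fix $t$ small enough for Lemmas 3 and 4. Define $\Theta$ and $W$, vanishing at 0, by
$$\Theta'(x)=tL(x)f(u(x)),\qquad W'(x)=tL(x)v(u(x)).$$
Put
$$R=\tfrac12\mathrm{Re}\,T(2\Theta),\qquad\Lambda=\mathrm{Re}\,T(R+iW).$$

For $z=y+L(y)\xi$ with $|\xi|<4$, we have $L(z)/L(y)=1+O(\beta)$ and $u(z)=u(y)+\xi+O(\beta)$, uniformly in $y$ and $\ell$. Apply (2.8) and the Lipschitz property. For $|\xi|<2$, the functions $\Theta',R',W'$ at $z$, divided by $tL(y)$, differ by $O(\beta)$ from $f,r,v$ at $u(y)+\xi$. For small $\beta$, Lemma 4 therefore applies with $H=\Theta$ or $H=R$, up to additive constants. By (2.8) and Lemma 3,
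$$\Lambda-\Theta\ge cL^2. \tag{2.12}$$
Also $\Theta'\asymp R'\asymp\Lambda'\asymp L$, and the three functions differ by $O(L^2)$.

Write $v=\langle v\rangle+\omega'$ with $\omega$ periodic. Since $L\,\omega'(u)=(L^2\omega(u))'-2LL'\omega(u)$, we have for small $\beta$
$$W(y)-W(x)\ge\tfrac12t\langle v\rangle\int_x^yL-2t\|\omega\|_\infty L(y)^2,\qquad0\le x\le y. \tag{2.13}$$
Fix such a $\beta$, with $16\beta\|\omega\|_\infty\le\langle v\rangle$. Let $\ell\ge2L_1$. In (i)–(iii), constants do not depend on $\ell$.

(ii) *The measure $A$.* For $\theta\in\{0,\pi/8\}$, let $\lambda^\theta$ put mass $\pi/\Theta'(z)$ at each $z\ge1$ with $\Theta(z)\in\theta+\pi\mathbb Z$. By Lemma 4, for $y\ge C$,
$$\lambda^\theta*\varphi(y)-1=2e^{O(L(y)^2)}\big[\cos(2R(y)-2\theta)+\epsilon\big],\qquad|\epsilon|\le\tfrac12, \tag{2.14}$$
with a real exponent. Let $\eta_0'<\eta_1<\eta_1'<\eta_2<\cdots$ be the consecutive points of this range with $R(\eta_j')\in\pi\mathbb Z$ and $R(\eta_j)\in\pi/2+\pi\mathbb Z$. Then $\eta_1\le C$, and
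$$\lambda^\theta*\varphi(\eta_j)<1<\lambda^\theta*\varphi(\eta_j'). \tag{2.15}$$

The $2m$ functions $\varphi(\cdot-\eta_j),\varphi'(\cdot-\eta_j)$, $j\le m$, form a Tchebycheff system. Hence some positive measure $A^{m,b}$ with $m$ atoms in $(-b,b)$ gives them the same integrals as Lebesgue measure on $[-b,b]$. This is the lower principal representation [Karlin and Studden (1966), Chapter II].

The function $(1_{[-b,b]}-A^{m,b})*\varphi$ has $m$ double zeros. By Lemma 1(ii) it has no others, and it is positive near $\infty$. Thus $A^{m,b}*\varphi\le1$.

Restrict $\lambda^0$ to a bounded interval, so large that (2.15) persists up to $\eta_m'$. For large $b$, the convolution of $\varphi$ with the difference of this restriction and $A^{m,b}$ has $2m$ zeros. By Lemma 1(ii), the atoms of $A^{m,b}$ lie in that interval. Letting $b\to\infty$ along a subsequence, we obtain $A^m$ with at most $m$ atoms, such that $A^m*\varphi\le1$, with equality at $\eta_1,\dots,\eta_m$.

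By (2.15) and Lemma 1(ii), $A^m$ has exactly $m$ atoms $x_1^m<\dots<x_m^m$. Each interval determined by them contains atoms of both $\lambda^0$ and $\lambda^{\pi/8}$. Consequently $x_1^m>1$ and
$$\Theta(x_k^m)\ge k\pi,\qquad\Theta(x^m_{k+1})-\Theta(x_k^m)\ge\pi/8. \tag{2.16}$$
The bound $A^m*\varphi\le1$ bounds the masses of unit intervals. A subsequence of $A^m$ therefore has a vague limit $A$, and the convolutions converge pointwise. The measure $A$ fulfills the first two relations of (2.10). By (2.16) it is discrete, and its atoms fulfill $\Theta(x_k)\ge k\pi$. There are infinitely many, because $\eta_j\to\infty$.

(iii) *The measure $\nu$.* Start with $\nu_j=(-1)^j\pi e^{-W(\eta_j)}/R'(\eta_j)$. Apply Lemma 4 with $H=R-\pi/2$. For $y\ge2\eta_1$, it shows that $\nu*\varphi(y)$ is a factor of constant sign times $\sin\Lambda(y)+\epsilon$, with $|\epsilon|\le1/2$. Hence there are zeros $s_k$ with
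$$|\Lambda(s_k)-(k+k_0)\pi|<\pi/4,\qquad k\ge1,$$
where $|k_0|\le C$.

If $s_k>x_k$, then $\Theta(s_k)>k\pi$, and (2.12) gives $L(s_k)\le L_2$ for a constant $L_2$. For $\ell\ge2L_2$ this implies $s_k\le\sigma:=2L_2/\beta$. Therefore $s_k-\sigma\le x_k$ for all $k$.

Now replace $\nu_j$ by $\nu_je^{\sigma\eta_j}$. This replaces $s_k$ by $s_k-\sigma$ and completes (2.10).

For $\ell=\infty$, relation (2.13) gives $W(y)\ge cy^2$. Since $\eta_j^2\asymp j$, property (a) follows.

(iv) *Property* (b). Fix a finite $\ell\ge2\max(L_1,L_2)$ with $t\langle v\rangle\ell>2\sigma$. From now on constants may depend on $\ell$. We have $L\asymp1$ on $[1,\infty)$. The assertions about $\nu$ follow from (2.13) and $|W'|\le C$. The regularity of $(s,\eta)$ follows from the defining relations for $s_k$ and $\eta_j$.

By (2.14), the inequalities (2.15) now hold with a fixed margin. So in (ii) we may restrict $\lambda^0$ to $[0,\eta_m+C]$, which gives $\Theta(x_m^m)\le m\pi+C$. Atoms of $\lambda^0$ separate the $x_k^m$, so $\Theta(x_k^m)\le k\pi+C$ for all $k\le m$. With (2.16), this proves that $(x,\eta)$ is regular.

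Suppose an atom of $A^m$ had mass smaller than that margin. After its deletion, $(\lambda^0-A^m)*\varphi$ would still have $2m$ zeros, contrary to Lemma 1(ii). Hence $A_i\asymp1$.

It remains to prove (2.11). Let $\rho(y)>0$ and let $\eta_j$ be nearest to $y$. The point $y$ and the $\eta_l$, $l\ne j$, are separated by a fixed $h>0$. For any points $y_l$ so separated, the inequality of Ingham (1936) states that
$$\sum|b_l|^2\le C(h)\int_{-2\pi/h}^{2\pi/h}\Big|\sum b_le^{iy_ls}\Big|^2ds .$$
By duality there is a real function $\psi$ with $\psi(y)=1$ and $\psi(\eta_l)=0$ for $l\ne j$, whose Fourier transform is carried by $[-2\pi/h,2\pi/h]$ and has $L^2$-norm at most $C$. Put
$$\chi(x)=\psi(x)^2\sin^2\Big(\rho(y)\frac{x-\eta_j}{y-\eta_j}\Big).$$
The Fourier transform of $\chi$ has bounded support and bounded $L^1$-norm, uniformly in $y$. Hence $\chi=\zeta*\varphi$ for a function $\zeta$ with $|\zeta|\le C_0$.

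For $0\le b\le1/(2C_0)$, the function $1-A^m*\varphi-b\chi$ has double zeros at $\eta_1,\dots,\eta_m$. By Lemma 1(ii), applied to $\lambda(dx)=(1-b\zeta(x))dx$, it does not vanish at $y$. As this holds for all such $b$,
$$1-A^m*\varphi(y)>\chi(y)/(2C_0)\ge c\rho(y)^2 .$$
Let $m\to\infty$. □

For $A$ as in Lemma 5 and a finite signed measure $\Gamma$, let $K\Gamma$ be the measure with masses
$$(K\Gamma)_i=A_i\,\Gamma*\varphi(x_i)$$
at the $x_i$. Its total mass is $\int A*\varphi\,d\Gamma$. By (2.1):

(2.17) If $\Gamma$ is a probability measure on $\{A*\varphi=1\}$, then $K\Gamma$ is a probability measure and $\Gamma\in\mathscr M(K\Gamma)$.

In particular, suppose that $\mu\ne0$ is a finite signed measure on the $\eta_j$ with $K\mu=0$. Then $\mu(\mathbb R)=0$. Its normalized positive and negative parts $\Gamma^\pm$ therefore fulfill $K\Gamma^+=K\Gamma^-$. They are mutually singular elements of $\mathscr M(K\Gamma^+)$.

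**PROOF OF THEOREM 1.** (i) *Definition of $P_0$.* Take the objects of Lemma 5(b). Let $B^m_{ij}$ belong to the first $m$ points $x_i,\eta_j$. By Lemma 2(i) and (2.4), $B_{ij}^m$ increases to a finite limit $B_{ij}$. These limits fulfill (2.3) with $w_j=1/B_{j1}$. We claim that
$$w_m/w_j\le Ce^{-c(m-j)},\qquad j\le m. \tag{2.18}$$

Let $B'_{ij}$ belong to the points $s_1,\dots,s_{m-1},x_m$ and $\eta_1,\dots,\eta_m$. These pairs are regular, uniformly in $m$. By (2.3), $B'_{ij}\le Ce^{C(m-i)}B'_{mj}$.

Since $\nu*\varphi(s_i)=0$, the function $\sum_{j\le m}\nu_j\varphi(\cdot-\eta_j)$ is $O(|\nu_m|e^{-c(m-i)^2})$ at the $i$th of the points $s_1,\dots,s_{m-1},x_m$. Solving for its coefficients and using Lemma 2(i), we obtain
$$|\nu_j|\le C|\nu_m|B'_{mj}\le C|\nu_m|B^m_{mj}\le C|\nu_m|w_j/w_m .$$
This proves (2.18).

By dominated convergence, $\sum_j(-1)^jB_{ij}\varphi(x_l-\eta_j)=0$ for $l\ne i$. Multiply by $w_i$ and let $i\to\infty$ along a diagonal subsequence. By (2.3) we obtain a signed measure $\mu$ on the $\eta_j$ with $|\mu_j|\asymp w_j$ and $K\mu=0$. Define
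$$P_0=K\Gamma^+=K\Gamma^- .$$
Then $P_0\{x_i\}\asymp w_i$, so $P_0$ has a finite exponential moment.

By (2.11), every $\Gamma\in\mathscr M(P_0)$ is carried by the $\eta_j$. Its masses fulfill $\Gamma_j\le C(K\Gamma)_j\le Cw_j$. Mixing with $(\Gamma^++\Gamma^-)/2$ shows that the maximizers with $\Gamma_j\asymp w_j$ are dense in $\mathscr M(P_0)$. It therefore suffices to prove (1.3) for a neighborhood $V$ of such a $\Gamma$. Below, constants may depend on $\Gamma$, but not on $n,N,\varepsilon$ or $D$.

(ii) *A change of measure.* Let $N$ be large. For large $n$, let $k$ be the last index with $nw_k\ge N$. Then $nw_k\le CN$, and $k\to\infty$ with $n$. Let $\Gamma^k$ be the normalized restriction of $\Gamma$ to $\eta_1,\dots,\eta_k$, and let $Q=K\Gamma^k$. By (2.18), $P_0\ge(1-Cw_k)Q$. For large $n$, therefore,
$$P_0^n\ge e^{-CN}Q^n. \tag{2.19}$$
We shall choose $N$ such that, for all large $n$,
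$$Q^n\{\Gamma^{(n)}\in V\}\ge3/4. \tag{2.20}$$

We have $Q_i\le Cw_i$ for $i\le k$, and $Q_i\le Cw_ke^{-c(i-k)^2}$ for $i>k$. Put
$$\bar w_i=w_{\min(i,k)},\qquad\|b\|=\sum_i|b_i|/\bar w_i,\qquad\kappa(p,q)=p\log(p/q)-p+q .$$
Let $\hat P$ be the empirical measure of a sample from $Q^n$. Then $E|\hat P_i-Q_i|\le(Q_i/n)^{1/2}$. By Jensen's inequality,
$$E\kappa(\hat P_i,Q_i)\le Q_i\log(E\hat P_i^2/Q_i^2)\le Q_i\log(1+1/(nQ_i))\le(Q_i/n)^{1/2}.$$
By (2.18), $\sum_i(Q_i/n)^{1/2}/\bar w_i\le CN^{-1/2}$. Given a small $\varepsilon>0$, we can therefore choose $N$ such that, with probability at least 3/4,
$$\|\hat P-Q\|\le\varepsilon,\qquad\sum_{i>k}\kappa(\hat P_i,Q_i)\le\varepsilon w_k. \tag{2.21}$$
Assume (2.21) from now on.

(iii) *The fit of the estimator.* For $j\le k$ let
$$\Gamma'_j=\Gamma^k_j+\sum_{i\le k}(-1)^{i+j}B^k_{ij}(\hat P_i-Q_i)/A_i .$$
By (2.3), $\Gamma'_j=\Gamma^k_j(1+O(\varepsilon))>0$. We have $(K\Gamma')_i=\hat P_i$ for $i\le k$, and $(K\Gamma')_i=Q_i(1+O(\varepsilon))$ for $i>k$.

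Write $\hat Q=K\Gamma^{(n)}$. The likelihood of $\Gamma^{(n)}$ is at least that of $\Gamma'/\Gamma'(\mathbb R)$. Using $\log\Gamma'(\mathbb R)\le\Gamma'(\mathbb R)-1$ and (2.21), we get
$$\sum_i\hat P_i\log(\hat P_i/\hat Q_i)\le\sum_{i>k}\kappa(\hat P_i,(K\Gamma')_i)\le C\varepsilon w_k .$$
The left side equals $\sum_i\kappa(\hat P_i,\hat Q_i)+\int(1-A*\varphi)\,d\Gamma^{(n)}$. Since $\kappa(p,q)\ge(\sqrt p-\sqrt q)^2$, relation (2.11) gives
$$\sum_i\big(\hat P_i^{1/2}-\hat Q_i^{1/2}\big)^2+\int\rho^2\,d\Gamma^{(n)}\le C\varepsilon w_k. \tag{2.22}$$
By (2.18), (2.21) and (2.22),
$$\sum_i(\hat P_i+\hat Q_i)/\bar w_i^2\le C/w_k. \tag{2.23}$$
The Cauchy–Schwarz inequality now yields $\|\hat Q-\hat P\|\le C\sqrt\varepsilon$. Hence $\|\hat Q-Q\|\le C\sqrt\varepsilon$.

(iv) *Recovery of the mixing distribution.* Let $\tilde\Gamma$ arise from $\Gamma^{(n)}$ by moving every point to a nearest $\eta_j$. Regularity and $A_j\asymp1$ imply $\tilde\Gamma_j\le C\hat Q_j$ for $j\ge2$. If $y$ is moved to $\eta_j$, then
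$$\sum_iA_i|\varphi(x_i-y)-\varphi(x_i-\eta_j)|/\bar w_i\le C\rho(y)/\bar w_j .$$
Integrate with respect to $\Gamma^{(n)}$, and apply the Cauchy–Schwarz inequality with (2.22) and (2.23). This gives $\|K\tilde\Gamma-\hat Q\|\le C\sqrt\varepsilon$, and therefore
$$\|K(\tilde\Gamma-\Gamma^k)\|\le C\sqrt\varepsilon. \tag{2.24}$$

Let $m=k+D$ with $D\in\mathbb N$. Then
$$\sum_{j>m}\tilde\Gamma_j\le C\sum_{j>m}\hat Q_j\le Cw_k\big(\sqrt\varepsilon+e^{-cD^2}\big). \tag{2.25}$$
Let $\Delta$ be the restriction of $\tilde\Gamma-\Gamma^k$ to $\eta_1,\dots,\eta_m$. By (2.24) and (2.25), $\|K\Delta\|\le C(\sqrt\varepsilon+e^{-cD^2})$. Since $\bar w_i\le e^{CD}w_i$ for $i\le m$,
$$|\Delta_j|\le\sum_{i\le m}B^m_{ij}|(K\Delta)_i|/A_i\le Cw_je^{CD}\big(\sqrt\varepsilon+e^{-cD^2}\big).$$
Choose first $D$ large, then $\varepsilon$ small, and then $N$ as in (ii). For large $n$, the measure $\tilde\Gamma$ is then as close to $\Gamma$ in total variation as we wish. By (2.22), the bounded Lipschitz distance between $\tilde\Gamma$ and $\Gamma^{(n)}$ tends to zero. This proves (2.20), and (1.3) follows from (2.19).

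(v) *The limit points.* Let $V$ be open and meet $\mathscr M(P_0)$. By (1.3), the event that $\Gamma^{(n)}\in V$ infinitely often has positive probability. It is invariant under finite permutations, so by the Hewitt–Savage law it has probability one. Using a countable base, we see that almost surely every element of $\mathscr M(P_0)$ is a limit point. By (2.2) there are no others. □

**PROOF OF THE COROLLARY.** Take two distinct maximizers as in part (i) of the preceding proof, with neighborhoods at positive distance from each other. Apply (2.20) to both, with the same $N$. The two measures $Q$ are within $Cw_k\le CN/n$ of $P_0$ in total variation. The two samples can therefore be coupled so that, with probability at least 3/4, they differ in at most $CN$ coordinates.

With positive probability this event and both events (2.20) occur. Pass from one such sample to the other by changing one coordinate at a time. One of these at most $CN$ steps moves the estimator by a distance which is bounded below independently of $n$. □

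**PROOF OF THEOREM 2.** (i) Let $\Gamma\in\mathscr M(P)$. Since $c>1/2$, the function $e^{cx^2}\Gamma*\varphi(x)$ is bounded away from zero. The measure $A$ in (2.1) is therefore finite. Hence $A*\varphi$ is analytic and vanishes at infinity, so $\{A*\varphi=1\}$ consists of finitely many points, say $k$.

Each of them is a multiple zero of $1-A*\varphi$. By Lemma 1(ii), the support of $P$ has at least $k$ points. The difference of two maximizers is carried by $k$ points, and its convolution with $\varphi$ vanishes on that support. By Lemma 1(i), the difference is zero.

The class of these $P$ is weakly compact. By (2.2) and uniqueness, there is $b>0$ with the following property: if the empirical distribution function is uniformly within $b$ of the distribution function of some $P$ in the class, then $d(\Gamma^{(n)},\Gamma_P)<\varepsilon$. Otherwise a subsequence would produce a member of the class with two maximizers. By Massart (1990), the uniform distance exceeds $b$ with probability at most $2e^{-2nb^2}$.

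(ii) Take the objects of Lemma 5(a), normalized so that $\nu_1=1$. For measures on the $\eta_j$ write $\|\mu\|_*=\sum|\mu_j|e^{c\eta_j^2}$. Fix $m$ and consider the conditions
$$\mu_1=1,\qquad\mu*\varphi(s_k)=0\ \ (k\le m),\qquad\|\mu\|_*\le\|\nu\|_*+1 .$$
A finitely supported solution is obtained by truncating $\nu$ far out and correcting the masses at $\eta_2,\dots,\eta_{m+1}$.

Suppose a solution has more than $m$ atoms besides $\eta_1$. These atoms carry a nonzero solution of the homogeneous equations. Move along it, in a direction in which $\|\cdot\|_*$ does not increase, until one mass vanishes. By repetition we reach a solution with $m+1$ atoms. Fewer are excluded by Lemma 1(i).

Keep these atoms and the condition $\mu_1=1$. Move the zeros $s_m,s_{m-1},\dots,s_1$, in this order, to $x_m,x_{m-1},\dots,x_1$. We show that no $|\mu_j|$ increases.

Let $\tilde\mu$ arise from $\mu$ by moving the $k$th zero $s$ to the right. Then $\mu-\tilde\mu$ is carried by $m$ points, and its convolution with $\varphi$ has $m-1$ zeros. So its masses alternate. At $s$ this convolution equals $-\tilde\mu*\varphi(s)$, which has the sign $(-1)^k$. It has $k-1$ zeros to the left of $s$, and is thus negative near $-\infty$. The first mass of $\mu-\tilde\mu$ is therefore negative, like the corresponding masses of $\mu$ and $\tilde\mu$. Hence $|\tilde\mu_j|\le|\mu_j|$ for all $j$.

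Let $m\to\infty$ along a diagonal subsequence. The uniform bound on $\|\cdot\|_*$ gives a limit $\mu$ with $\mu_1=1$, $\|\mu\|_*<\infty$ and $K\mu=0$. Put $P_1=K\Gamma^+=K\Gamma^-$. The measure $A$ is bounded on unit intervals, and $x^2\le2\eta^2+2(x-\eta)^2$. Hence $\int e^{c'x^2}P_1(dx)<\infty$ for $c'<\min(c/2,1/4)$.

Let $V$ be a neighborhood of some $\Gamma\in\mathscr M(P_1)$, and let $\varepsilon>0$. The analytic function $A*\varphi$ vanishes at $-\infty$, so $\{A*\varphi=1\}$ is discrete. We can therefore restrict $\Gamma$ to a finite set of mass at least $1-\varepsilon$, such that the normalized restriction $\Gamma'$ lies in the interior of $V$. Let $Q=K\Gamma'$.

By (2.17), $\Gamma'\in\mathscr M(Q)$. Any other maximizer would have the same density at infinitely many points, contrary to Lemma 1(ii). Thus $\mathscr M(Q)=\{\Gamma'\}$, and $Q^n\{\Gamma^{(n)}\in V\}\to1$ by (2.2). Since $P_1\ge(1-\varepsilon)Q$,
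$$\liminf_{n\to\infty}n^{-1}\log P_1^n\{\Gamma^{(n)}\in V\}\ge\log(1-\varepsilon).$$
As $\varepsilon$ is arbitrary, the assertion follows. □

## REFERENCES

BARANOV, A., BELOV, YU. and GRÖCHENIG, K. (2021). Complete interpolating sequences for the Gaussian shift-invariant space. arXiv:2112.01248.

DE BOOR, C., JIA, R.-Q. and PINKUS, A. (1982). Structure of invertible (bi)infinite totally positive matrices. *Linear Algebra Appl.* **47** 41–55.

INGHAM, A. E. (1936). Some trigonometrical inequalities with applications to the theory of series. *Math. Z.* **41** 367–379.

KARLIN, S. (1968). *Total Positivity* **1**. Stanford Univ. Press.

KARLIN, S. and STUDDEN, W. J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, New York.

LINDSAY, B. G. (1983). The geometry of mixture likelihoods: A general theory. *Ann. Statist.* **11** 86–94.

LINDSAY, B. G. and ROEDER, K. (1993). Uniqueness of estimation and identifiability in mixture models. *Canad. J. Statist.* **21** 139–147.

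MASSART, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18** 1269–1283.

MATYTSIN, A. (1994). On the large-$N$ limit of the Itzykson–Zuber integral. *Nuclear Phys. B* **411** 805–820.

PATILEA, V. (2001). Convex models, MLE and misspecification. *Ann. Statist.* **29** 94–123.

PFANZAGL, J. (1990). Large deviation probabilities for certain nonparametric maximum likelihood estimators. *Ann. Statist.* **18** 1868–1877.

POLYANSKIY, Y. and SELLKE, M. (2025). Nonparametric MLE for Gaussian location mixtures: Certified computation and generic behavior. arXiv:2503.20193.

SOLOFF, J. A., GUNTUBOYINA, A. and SEN, B. (2021). Multivariate, heteroscedastic empirical Bayes via nonparametric maximum likelihood. arXiv:2109.03466.

WANG, H. (2026). Almost-sure uniqueness of the Gaussian location NPMLE. arXiv:2609.23903.
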